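# A Short Proof of the Learning Bound for Reduced-Rank Regression under Output Regularity Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the excess-risk bound of Brogat-Motte, Rudi, Brouard, Rousu and d'Alché-Buc for reduced-rank kernel ridge regression with outputs in a Hilbert space. The proof consists of one concentration inequality, for the joint covariance of the features and the noise, and two brief deterministic arguments. The estimator and its regularization parameters are unchanged. The resulting statement is slightly stronger than the original: it has smaller logarithmic factors and does not require the noise to be diffuse or independent of the input.

## 1 Introduction

When the output of a regression problem lies in a large or infinite dimensional space, the signal often occupies far fewer directions than the noise. Reduced-rank methods exploit this by confining the predictions to a subspace learned from the data (Izenman, 1975; Mukherjee and Zhu, 2011). Brogat-Motte et al. (2022) analysed such a method for kernel ridge regression (KRR). Their main theorem shows that, for a subspace of dimension $p$, the leading term of the error depends on the $p$ largest eigenvalues of the noise covariance rather than on its trace.

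Their proof, which is the only one we know of, combines a Bernstein inequality for rectangular operators with estimates from Rudi et al. (2013) and Ciliberto et al. (2016, 2020). Its longest part expands the empirical covariance of the fitted values into seven error terms. Bounding these terms takes two further analyses of the ridge estimator, one in a weighted norm and one in the operator norm.

The aim of this note is to prove the same theorem without these steps. There are two simplifications.

The first concerns the learned subspace. We compare the root mean square of the fitted values with that of the target, one output direction at a time. The triangle inequality then replaces the seven-term expansion. Because the fitted values are measured on the sample, the bound $\sqrt s/(s+\lambda)\le 1/(2\sqrt\lambda)$ replaces both additional analyses of the ridge estimator.

The second concerns the probabilistic estimates. We stack the features and the noise into one random vector. Every random operator that must be controlled is then a block of its sample covariance, so a single inequality suffices. We prove this inequality too. Apart from textbook spectral theory, the only result quoted without proof is the Golden–Thompson inequality.

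**Outline.** Section 2 recalls the estimator and discusses earlier work. Section 3 states the assumptions, the bound, and the original theorem as a corollary. Appendix A contains the complete proofs.

## 2 Problem Setting and Estimator

This section fixes the model and the notation, which follow Brogat-Motte et al. (2022).

**Vector-valued least-squares regression.** Let $\mathcal X$ be a Polish space and $\mathcal Y$ a separable Hilbert space. We observe independent copies $(x_i,y_i)_{i=1}^n$ of a pair $(x,y)\in\mathcal X\times\mathcal Y$ with $\|y\|\le Q$ almost surely, where $Q>0$. The target is $h^*(x)=\mathbb E[y\mid x]$ and the noise is $\epsilon=y-h^*(x)$. Thus $\mathbb E[\epsilon\mid x]=0$ and $\|\epsilon\|\le 2Q$.

**Kernel ridge regression.** Let $k$ be a measurable positive definite kernel on $\mathcal X$ with separable reproducing kernel Hilbert space $\mathcal H_x$. Its feature map $\phi(x)=k(x,\cdot)$ is assumed to satisfy $\|\phi(x)\|\le\kappa$, where $\kappa>0$. For $\lambda>0$, the KRR estimator is $\hat h_\lambda(x)=H_\lambda\phi(x)$, where $H_\lambda$ minimizes

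$$\frac1n\sum_{i=1}^n\|G\phi(x_i)-y_i\|^2+\lambda\|G\|_{\rm HS}^2$$

over Hilbert–Schmidt operators $G:\mathcal H_x\to\mathcal Y$.

**Related works.** Controlling rank-constrained estimators through the operator norm of the noise is a familiar device (Bunea et al., 2011; Kostic et al., 2023). El Ahmad et al. (2024) study KRR with an output projection obtained by sketching. Mourtada and Rosasco (2022) give an elementary analysis, in expectation, of ridge regression without projection. These works concern other estimators than the one below.

Several of our ingredients are borrowed. From Brogat-Motte et al. (2022) we keep the split into a regression error and a reconstruction error, and the weighting by a regularized noise covariance. Comparing covariances at the scale of the eigenvalue where the spectrum is truncated comes from Rudi et al. (2013). Stacking two factors to control their product is standard in approximate matrix multiplication (Magdon-Ismail, 2011; Cohen et al., 2016). The concentration inequality is a version of that of Rudelson (1999); see also Oliveira (2010). We prove it by the method of Ahlswede and Winter (2002), removing the dimension by subtracting the identity as in Hsu et al. (2011) and Minsker (2017).

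**Reduced-rank estimator.** Fix $p\ge1$ and $\lambda_1,\lambda_2>0$. Let $\hat P$ be the orthogonal projection onto $p$ leading eigenvectors of

$$M_n=\frac1n\sum_{i=1}^n\hat h_{\lambda_1}(x_i)\otimes\hat h_{\lambda_1}(x_i),$$

with ties broken arbitrarily. The estimator of Brogat-Motte et al. (2022) is $x\mapsto\hat P\hat h_{\lambda_2}(x)$. Table 1 lists the remaining notation.

| Symbol | Meaning |
|---|---|
| $a\otimes b$ | the operator $u\mapsto\langle b,u\rangle a$ |
| $\lVert\cdot\rVert_\infty$, $\lVert\cdot\rVert_{\rm HS}$ | operator norm, Hilbert–Schmidt norm |
| $A\preceq B$ | $B-A$ is positive semidefinite |
| $\mu_j(A)$ | $j$-th largest eigenvalue of $A$ |
| $S_p(A)$ | $\mu_1(A)+\dots+\mu_p(A)$ |
| $C$ | $\mathbb E[\phi(x)\otimes\phi(x)]$ |
| $M$ | $\mathbb E[h^*(x)\otimes h^*(x)]$ |
| $E$ | $\mathbb E[\epsilon\otimes\epsilon]$ |

*Table 1. Notations.*

## 3 Theoretical Analysis

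We list the assumptions in Section 3.1, state the bound in Section 3.2, and recover the original formulation in Section 3.3.

### 3.1 Assumptions

**Assumption 1 (attainable case).** There is an operator $H:\mathcal H_x\to\mathcal Y$ with $h^*(x)=H\phi(x)$ and $R:=\|H\|_{\rm HS}<\infty$.

**Assumption 2 (regularity of target's outputs).** For some $\alpha\in[0,1]$, $c_1:=\operatorname{Tr}(M^\alpha)<\infty$.

**Assumption 3 (output source condition).** For some $\beta\in[0,1]$ and $c_2>0$, $HH^*\preceq c_2M^{1-\beta}$.

These are the first three assumptions of Brogat-Motte et al. (2022). We do not need their fourth, a lower bound $c_3M^{1-\gamma}\preceq E$ on the noise.

### 3.2 Main Result

Throughout, the regularization parameters are those chosen in the original proof:

$$\lambda_1=\mu_{p+1}(M)^{-\frac{1-\beta}2}\,n^{-1/2},\qquad \lambda_2=\max\Big(\sqrt{\frac{S_p(E)}n},\ \frac1n,\ \frac{9\kappa^2}n\log\frac n\delta\Big).\tag{1}$$

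We also set

$$a_1=36Q+4R(1+3\kappa),\qquad a_2=9\kappa+4R,\qquad a_3=16\kappa Q+8\kappa^2R+4\sqrt{c_2}.$$

**Theorem 1 (Learning bounds).** *Suppose that Assumptions 1–3 hold. Let $n,p\ge1$ and $\delta\in(0,1/3]$ satisfy*

$$n\,\mu_{p+1}(M)^{1+\beta}\ \ge\ a_3^4\log^2(2/\delta).\tag{2}$$

*Then, with probability at least $1-3\delta$,*

$$\mathbb E_x\big[\|\hat P\hat h_{\lambda_2}(x)-h^*(x)\|^2\big]^{1/2}\le\Big(a_1\sqrt p\,n^{-1/4}+a_2S_p(E)^{1/4}\Big)n^{-1/4}\sqrt{\log(n/\delta)}+\sqrt{3c_1}\,\mu_{p+1}(M)^{\frac{1-\alpha}2}.$$

The constants $a_1$ and $a_2$ depend only on $\kappa$, $Q$ and $R$. The noise covariance therefore enters the bound only through $S_p(E)$.

**Sketch of the proof.** The error is at most the sum of a regression error on the range of $\hat P$ and a reconstruction error. Both are governed by two operators: the deviation of the sample covariance of $\phi(x)$, and the sample cross-covariance of $\epsilon$ and $\phi(x)$. Lemma 1 bounds the two together. Applied to whitened features and noise, it gives the regression error for all projections of rank $p$ at once (Lemma 2). Applied without whitening, it shows that $\|M_n^{1/2}u\|$ is close to $\|M^{1/2}u\|$ for every unit vector $u$. The min–max principle then gives the reconstruction error (Lemma 3).

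**Remark 1 (Dependent noise).** The proof uses $\mathbb E[\epsilon\otimes\phi(x)]=0$, which follows from the definition of $h^*$. It never uses independence of $\epsilon$ and $x$.

### 3.3 The Original Formulation

**Corollary 1 (Main theorem of Brogat-Motte et al., 2022).** *Under Assumptions 1–3, there are $c_4,c_5,c_8>0$ and $n_0\ge1$, not depending on $p,n,\delta$, with the following property. If $\delta\in(0,1]$, $n\ge n_0$ and $\mu_{p+1}(M)\ge c_8\log^8(8/\delta)\,n^{-1/(1+\beta)}$, then with probability at least $1-3\delta$,*

$$\mathbb E_x\big[\|\hat P\hat h_{\lambda_2}(x)-h^*(x)\|^2\big]^{1/2}\le\Big(c_4\sqrt p\,n^{-1/4}+c_5S_p(E)^{1/4}\Big)n^{-1/4}\log(n/\delta)+\sqrt{3c_1}\,\mu_{p+1}(M)^{\frac{1-\alpha}2}.$$

*One may take $c_4=a_1$, $c_5=a_2$, $c_8=a_3^{4/(1+\beta)}$ and $n_0=1$. One may also take the values of $c_4,c_5,c_8$ given in the original paper, with $n_0$ depending only on $\kappa/R$.*

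## 4 Conclusion

The learning bound for reduced-rank kernel ridge regression follows from the normal equations, the min–max principle and the concentration of one sample covariance. The output source condition is used only once, to bound $\|H^*u\|$ by a power of $\|M^{1/2}u\|$.

## A Proofs of the Learning Bounds

The appendix proceeds as follows.

- A.1 records the normal equations and states the concentration inequality (Lemma 1).
- A.2 bounds the regression error (Lemma 2).
- A.3 bounds the reconstruction error (Lemma 3).
- A.4 and A.5 deduce Theorem 1 and Corollary 1.
- A.6 proves Lemma 1.

### A.1 Notations and Definitions

Write $\epsilon_i=y_i-h^*(x_i)$ and

$$C_n=\frac1n\sum_{i=1}^n\phi(x_i)\otimes\phi(x_i),\qquad N=\frac1n\sum_{i=1}^n\epsilon_i\otimes\phi(x_i).$$

We have $M=HCH^*$, $M_n=H_{\lambda_1}C_nH_{\lambda_1}^*$, and $\mathbb E_x\|G\phi(x)\|^2=\|GC^{1/2}\|_{\rm HS}^2$ for every bounded $G$. The normal equations of KRR read $H_\lambda(C_n+\lambda I)=HC_n+N$, that is,

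$$(H_\lambda-H)(C_n+\lambda I)=N-\lambda H.\tag{3}$$

**Lemma 1 (Joint concentration).** *Let $A$ and $B$ be deterministic bounded self-adjoint operators on $\mathcal H_x$ and $\mathcal Y$, with $ACA\preceq I$, $BEB\preceq I$ and*

$$b:=\kappa^2\|A\|_\infty^2+4Q^2\|B\|_\infty^2>0.$$

*Let $\ell>0$, and suppose that $b\ell\le n$ or $b=1$. Then, with probability at least $1-2\max(1,b)e^{-\ell}$,*

$$\max\big(\|A(C_n-C)A\|_\infty,\ \|BNA\|_\infty\big)\le2\sqrt{b\ell/n}.$$

### A.2 KRR Error on a Subspace

Since $\hat P$ depends on the sample, we prove a bound that is uniform over projections.

**Lemma 2 (Regression error).** *Suppose that Assumption 1 holds. Let $\delta\in(0,1/3]$ and $L=\log(n/\delta)$. With probability at least $1-2\delta$, every orthogonal projection $\mathsf P$ of rank $p$ satisfies*

$$\|\mathsf P(H_{\lambda_2}-H)C^{1/2}\|_{\rm HS}\le\Big(a_1\sqrt{p/n}+a_2\big(S_p(E)/n\big)^{1/4}\Big)\sqrt L.$$

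**Proof.** Write $\lambda=\lambda_2$ and $S=S_p(E)$, and note that $L\ge1$.

*1. Concentration.* Apply Lemma 1 with $\ell=L$ and

$$A=(C+\lambda I)^{-1/2},\qquad B=(E+\tau I)^{-1/2},\qquad\tau=16Q^2\lambda/\kappa^2.$$

By (1), $b\le5\kappa^2/(4\lambda)\le5n/(36L)$. Hence $bL\le n$ and $\max(1,b)\le n$. With probability at least $1-2\delta$, both $\|A(C_n-C)A\|_\infty$ and $\|BNA\|_\infty$ are therefore at most

$$r:=\sqrt{\frac{5\kappa^2L}{n\lambda}}\le\frac{\sqrt5}3<\frac34.$$

*2. Decomposition.* On this event, the operator $D:=A(C_n+\lambda I)A=I+A(C_n-C)A$ satisfies $D\succeq I/4$. By (3),

$$\mathsf P(H_\lambda-H)C^{1/2}=\mathsf P(N-\lambda H)A\cdot D^{-1}\cdot AC^{1/2}.$$

We have $\|AC^{1/2}\|_\infty\le1$, $\|A\|_\infty\le\lambda^{-1/2}$ and $\mathsf PNA=\mathsf PB^{-1}\cdot BNA$. Consequently,

$$\|\mathsf P(H_\lambda-H)C^{1/2}\|_{\rm HS}\le4r\|\mathsf PB^{-1}\|_{\rm HS}+4R\sqrt\lambda.\tag{4}$$

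*3. Conclusion.* Since $\mathsf P$ has rank $p$, Ky Fan's maximum principle gives $\|\mathsf PB^{-1}\|_{\rm HS}^2=\operatorname{Tr}(\mathsf PE)+p\tau\le S+p\tau$. Using (1),

$$r^2\|\mathsf PB^{-1}\|_{\rm HS}^2\le5\kappa^2L\sqrt{S/n}+80Q^2Lp/n,\qquad\sqrt\lambda\le(S/n)^{1/4}+(1+3\kappa)\sqrt{L/n}.$$

Substitute these bounds in (4), and use $4\sqrt5\le9$, $4\sqrt{80}\le36$ and $p,L\ge1$. ∎

### A.3 Supervised Subspace Learning

We now show that every direction discarded by $\hat P$ carries little signal.

**Lemma 3 (Reconstruction error).** *Under the hypotheses of Theorem 1, with probability at least $1-\delta$,*

$$\|(I-\hat P)M^{1/2}\|_{\rm HS}^2\le3c_1\,\mu_{p+1}(M)^{1-\alpha}.$$

**Proof.** Write $t=\mu_{p+1}(M)$, $\lambda=\lambda_1$, $\ell=\log(2/\delta)\ge1$ and $q=(nt^{1+\beta})^{1/4}$. By (1) and (2),

$$\sqrt\lambda=\frac{t^{\beta/2}}q,\qquad\frac1{\sqrt\lambda}=\frac{\sqrt{nt}}q,\qquad q\ge a_3\sqrt\ell.\tag{5}$$

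*1. Concentration.* Apply Lemma 1 with $A=I/(\sqrt2\kappa)$ and $B=I/(2\sqrt2Q)$, so that $b=1$. With probability at least $1-\delta$,

$$\Delta:=\|N\|_\infty+R\|C_n-C\|_\infty\le(8\kappa Q+4\kappa^2R)\sqrt{\ell/n}.\tag{6}$$

The rest of the argument is deterministic on this event.

*2. Comparison in each direction.* For a unit vector $u\in\mathcal Y$, put $f=H^*u$ and

$$m(u)=\|M^{1/2}u\|=\|C^{1/2}f\|,\qquad m_n(u)=\|M_n^{1/2}u\|=\|C_n^{1/2}H_\lambda^*u\|.$$

By (3), $H_\lambda^*u-f=(C_n+\lambda I)^{-1}(N^*u-\lambda f)$. Since $\|C_n^{1/2}(C_n+\lambda I)^{-1}\|_\infty\le1/(2\sqrt\lambda)$,

$$\big|m_n(u)-\|C_n^{1/2}f\|\big|\le\frac{\|N\|_\infty}{2\sqrt\lambda}+\frac{\sqrt\lambda}2\|f\|.$$

Next, use $|\sqrt s-\sqrt{s'}|\le\sqrt{|s-s'|}$, the bound $\|f\|\le R$, and the arithmetic–geometric mean inequality:

$$\big|\|C_n^{1/2}f\|-m(u)\big|\le\sqrt{R\|C_n-C\|_\infty\|f\|}\le\frac{R\|C_n-C\|_\infty}{2\sqrt\lambda}+\frac{\sqrt\lambda}2\|f\|.$$

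Let $\bar m(u)=\max(m(u),\sqrt t)$. Assumption 3 and Jensen's inequality give

$$\|f\|^2\le c_2\langle u,M^{1-\beta}u\rangle\le c_2\,\bar m(u)^{2(1-\beta)}\le c_2\,t^{-\beta}\,\bar m(u)^2.$$

Combining the last three displays with (5) and (6), we obtain for every unit vector $u$

$$|m_n(u)-m(u)|\le\frac\Delta{2\sqrt\lambda}+\sqrt\lambda\|f\|\le\frac{\frac12\sqrt n\,\Delta+\sqrt{c_2}}q\,\bar m(u)\le\frac14\bar m(u).\tag{7}$$

*3. Min–max.* Let $(v_j)$ be an orthonormal eigenbasis of $M$, with eigenvalues $(\sigma_j)$, in which $v_1,\dots,v_p$ are leading eigenvectors. A unit vector $u$ orthogonal to $v_1,\dots,v_p$ has $m(u)\le\sqrt t$, and hence $m_n(u)\le\frac54\sqrt t$ by (7). The Courant–Fischer principle yields $\mu_{p+1}(M_n)^{1/2}\le\frac54\sqrt t$.

Now let $u$ be a unit vector in the kernel of $\hat P$. Then $m_n(u)\le\mu_{p+1}(M_n)^{1/2}$, so (7) gives

$$m(u)\le\tfrac54\sqrt t+\tfrac14\max\big(m(u),\sqrt t\big).$$

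This forces $m(u)\le\frac53\sqrt t$. Therefore $\|(I-\hat P)M^{1/2}\|_\infty^2\le\frac{25}9t\le3t$.

*4. Conclusion.* Each term $\|(I-\hat P)M^{1/2}v_j\|^2$ is at most $\sigma_j$, and also at most $3t$. Hence

$$\|(I-\hat P)M^{1/2}\|_{\rm HS}^2\le\sum_{j:\,\sigma_j>0}\min(\sigma_j,3t)\le(3t)^{1-\alpha}\sum_{j:\,\sigma_j>0}\sigma_j^\alpha\le3c_1t^{1-\alpha}.\qquad∎$$

### A.4 Theorem

**Proof of Theorem 1.** By the triangle inequality in $L^2$,

$$\mathbb E_x\big[\|\hat P\hat h_{\lambda_2}(x)-h^*(x)\|^2\big]^{1/2}\le\|\hat P(H_{\lambda_2}-H)C^{1/2}\|_{\rm HS}+\|(I-\hat P)M^{1/2}\|_{\rm HS}.$$

Apply Lemma 2 with $\mathsf P=\hat P$ to the first term and Lemma 3 to the second. Both hold with probability at least $1-3\delta$. ∎

### A.5 Corollary

**Proof of Corollary 1.** There is nothing to prove if $\delta>1/3$. Otherwise, for any $c_8\ge a_3^{4/(1+\beta)}$, the hypothesis on $\mu_{p+1}(M)$ implies (2). Theorem 1 then gives the claim whenever

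$$\sqrt{\log(n/\delta)}\ge\max(a_1/c_4,\ a_2/c_5).\tag{8}$$

For $c_4=a_1$ and $c_5=a_2$, this holds for all $n\ge1$.

The values in the original paper are

$$c_4=\big(7Q+4\kappa Q+2R(1+3\kappa)\big)(1+c_6),\qquad c_5=10\sqrt{1+c_6}\,\kappa\|E\|_\infty^{1/2}+2R,$$

$$c_8^{(1+\beta)/4}=28\Big(4\kappa(Q+\kappa R)\big(1+2\kappa\|M\|_\infty^{(1-\beta)/4}\big)+\sqrt{c_2}\Big),$$

with a constant $c_6\ge\log8$. They satisfy $c_4\ge a_1/2$, $c_5\ge2R$ and $c_8^{(1+\beta)/4}\ge a_3$. Moreover $R>0$, because $\mu_{p+1}(M)>0$. So (8) holds as soon as $\log n\ge(2+5\kappa/R)^2$. ∎

### A.6 Auxiliary Result

It remains to prove Lemma 1. We use the Golden–Thompson inequality (Golden, 1965; Thompson, 1965): for real symmetric matrices $U,V$ of the same size, $\operatorname{Tr}e^{U+V}\le\operatorname{Tr}(e^Ue^V)$.

**Proof of Lemma 1.**

*1. Stacking.* Let $w_i=(A\phi(x_i),B\epsilon_i)\in\mathcal H_x\oplus\mathcal Y$, so that $\|w_i\|^2\le b$. Put $W=\mathbb E[w_1\otimes w_1]$ and $W_n=\frac1n\sum_iw_i\otimes w_i$. Since $\mathbb E[\epsilon\otimes\phi(x)]=0$, we have $W=ACA\oplus BEB\preceq I$. Also $\operatorname{Tr}W\le b$.

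The operators $A(C_n-C)A$ and $BNA$ are blocks of $W_n-W$. It is therefore enough to show that

$$\mathbb P\big(\|W_n-W\|_\infty>2\sqrt{b\ell/n}\big)\le2\max(1,b)e^{-\ell}.\tag{9}$$

Each $X_i:=w_i\otimes w_i-W$ is a difference of positive semidefinite operators of norm at most $b$, so $\|X_i\|_\infty\le b$. This makes (9) trivial when $b=1$ and $\ell>n$. We may thus assume that $b\ell\le n$.

We may also assume that the $w_i$ lie in a finite dimensional space. Indeed, projecting them onto the first $d$ vectors of an orthonormal basis preserves $\|w_i\|^2\le b$ and $W\preceq I$. As $d\to\infty$, the corresponding events increase to the event in (9).

*2. Exponential moment.* Let $\theta=\sqrt{\ell/(nb)}\le1/b$. We have $\mathbb EX_i=0$ and $\mathbb EX_i^2\preceq bW$. Since $e^s\le1+s+s^2$ on $[-1,1]$,

$$\mathbb Ee^{\theta X_i}\preceq I+\theta^2bW.$$

Let $T_j=\theta(X_1+\dots+X_j)$ and $F_j=\mathbb Ee^{T_j}-I$, with $F_0=0$. Because $e^s\ge1+s$ and $\mathbb ET_j=0$, we have $F_j\succeq0$. The Golden–Thompson inequality and independence give

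$$\operatorname{Tr}F_j\le\operatorname{Tr}\big[(I+F_{j-1})(I+\theta^2bW)-I\big]\le\operatorname{Tr}F_{j-1}+\theta^2b\,(b+\operatorname{Tr}F_{j-1}).$$

By induction, $b+\operatorname{Tr}F_n\le b(1+\theta^2b)^n\le be^\ell$. The same bound holds with $-\theta$ in place of $\theta$.

*3. Conclusion.* Since $e^s+e^{-s}-2\ge\max(0,e^{|s|}-2)$, adding the two bounds gives

$$\mathbb Ee^{\|T_n\|_\infty}\le2+\mathbb E\operatorname{Tr}\big(e^{T_n}+e^{-T_n}-2I\big)\le2+2b(e^\ell-1)\le2\max(1,b)e^\ell.$$

The event in (9) is $\{\|T_n\|_\infty>2\ell\}$, so Markov's inequality proves (9). ∎
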